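\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PW}{\mathcal{PW}}
\newcommand{\Aa}{\mathbb{A}}
\newcommand{\Ba}{\mathbb{B}}
\newcommand{\Ia}{\mathbb{I}}
\newcommand{\Ma}{\mathbb{M}}
\newcommand{\Fa}{\mathbb{F}}
\newcommand\norm[1]{\left\| #1\right\|}

\newtheorem{teo}{\sc Theorem}[section]
\numberwithin{equation}{section}

\begin{document}

\title[An Elementary Proof of Approximate Controllability]
{An Elementary Proof of the Guevara--Leiva Controllability Theorem for Impulsive Equations with Memory and Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guevara and Leiva proved that a well-posed impulsive semilinear evolution equation in a Hilbert space is approximately controllable if its linear part is positive and self-adjoint with compact resolvent, the control operator satisfies a rank condition on the eigenspaces, the memory kernel is bounded, and the nonlinearity is bounded by a continuous function of the norm of the delayed state. We give a short proof that quotes no result from control theory. A train of pulses, weighted by the coefficients of a Chebyshev polynomial, isolates one eigenspace at a time, and a single subtraction handles the nonlinear terms. No duality criterion, analytic continuation or Gramian is needed. The controls are step functions supported in an arbitrarily short final interval.
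\end{abstract}

\maketitle

\section{Introduction}

A controlled process may undergo sudden jumps, react with a lag, and depend on its own history. One would like controllability to survive when these effects are added to a linear model. Guevara and Leiva \cite{GL} established this for a class of equations of reaction--diffusion type, and this note gives an elementary proof of their theorem.

Let $\Z$ and $\U$ be Hilbert spaces, $a,b\in\R$, $r>0$ and $0<t_1<\dots<t_p<\tau$. The system is
\begin{equation}\label{eq:system}
\left\{
\begin{array}{ll}
z'=-\Aa z+\Ba u+a\displaystyle\int_0^t\Ma(t,s,z_s)\,ds+b\,\Fa(t,z_t,u(t)), & 0<t\le\tau,\\[2mm]
z(s)=\Phi(s), & -r\le s\le 0,\\[1mm]
z(t_k^+)=z(t_k^-)+\Ia_k(t_k,z(t_k),u(t_k)), & 1\le k\le p,
\end{array}
\right.
\end{equation}
where $z_t(s)=z(t+s)$ for $-r\le s\le0$, the control $u$ lies in $L^2(0,\tau;\U)$, and $\Ba:\U\to\Z$ is bounded and linear.

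The operator $\Aa$ is self-adjoint, with eigenvalues $0<\lambda_1<\lambda_2<\cdots\to\infty$ and an orthonormal basis of eigenvectors $\{\phi_{j,k}\}$. The finitely many vectors $\phi_{j,1},\dots,\phi_{j,\gamma_j}$ span the eigenspace $E_j$ of $\lambda_j$. If $P_j$ denotes the orthogonal projection onto $E_j$, then $-\Aa$ generates the strongly continuous semigroup
\[
T(t)z=\sum_{j=1}^\infty e^{-\lambda_jt}P_jz,\qquad \norm{T(t)}\le1 .
\]

Fix $0<\beta\le1$ and give $\Z^\beta=D(\Aa^\beta)$ the norm $\|\Aa^\beta z\|$. The initial state $\Phi$ belongs to the space $\PW$ of piecewise continuous functions $[-r,0]\to\Z^\beta$. As usual, such functions have finitely many discontinuities, all of them jumps, and so are bounded. The maps $\Ma$, $\Fa$ and $\Ia_k$ take values in $\Z$ and are defined on $[0,\tau]^2\times\PW$, $[0,\tau]\times\PW\times\U$ and $[0,\tau]\times\Z^\beta\times\U$, respectively. All vector norms below are those of $\Z$.

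A \emph{mild solution} is a piecewise continuous $\Z^\beta$-valued function $z$ that equals $\Phi$ on $[-r,0]$ and satisfies, for $t\ge0$,
\begin{equation}\label{eq:mild}
\begin{split}
z(t)=T(t)\Phi(0)&+\int_0^tT(t-s)\big(\Ba u(s)+f(s)\big)\,ds\\
&+\sum_{t_k<t}T(t-t_k)\,\Ia_k(t_k,z(t_k),u(t_k)),
\end{split}
\end{equation}
where
\begin{equation}\label{eq:f}
f(s)=a\int_0^s\Ma(s,l,z_l)\,dl+b\,\Fa(s,z_s,u(s)).
\end{equation}

We work under the hypotheses of \cite{GL}.
\begin{enumerate}
\item[(H1)] For each $j$, the vectors $\Ba^*\phi_{j,1},\dots,\Ba^*\phi_{j,\gamma_j}$ are linearly independent.
\item[(H2)] $\Ma$ is bounded, and there is a continuous $\rho:[0,\infty)\to[0,\infty)$ with
\[
\norm{\Fa(t,\Psi,v)}\le\rho(\norm{\Psi(-r)})\quad\text{for all }(t,\Psi,v)\in[0,\tau]\times\PW\times\U .
\]
\item[(H3)] For every $\Phi$ and $u$, the mild solution exists and is unique up to each time $t\le\tau$.
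\end{enumerate}
Hypothesis (H1) holds in particular if the whole family $\{\Ba^*\phi_{j,k}\}$ is independent. The uniqueness in (H3) serves the same purpose here as in \cite{GL}: the solution up to a given time does not depend on later values of the control.

The system is {\bf approximately controllable} on $[0,\tau]$ if, for all $\Phi\in\PW$, $z_1\in\Z$ and $\epsilon>0$, some control produces a mild solution with $\norm{z(\tau)-z_1}<\epsilon$.

\begin{teo}\label{teo:main}
In the setting above, assume {\rm(H1)--(H3)}. Then \eqref{eq:system} is approximately controllable on $[0,\tau]$. The control can be taken to be a step function vanishing on $[0,\tau-\delta]$, with $\delta>0$ as small as desired.
\end{teo}

The first assertion is \cite[Theorem 1.1]{GL}. The second comes with the proof. It also shows that the point values $u(t_k)$ cause no ambiguity, because our controls vanish near each $t_k$.

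Several ideas used here are due to others. Steering only during a short final interval is the method of Bashirov and his coauthors \cite{BG}; see also Henr\'iquez and Pinaud \cite{HP}, who apply the zero control before that interval and attribute their technique to Wang. The use of the delay to bound the nonlinearity on that interval comes from \cite{GLheat,GL}. The linear controllability statement of Section \ref{sec:linear} is classical and goes back to Fattorini \cite{Fat}; see also \cite{BT}. Damping unwanted eigenvectors by Chebyshev polynomials is a standard device in numerical linear algebra \cite{FS}. Our contribution is to use that device to build the controls directly, in place of all the linear theory quoted in \cite{GL}, and to shorten the passage to the semilinear system.

\section{Controllability of the Linear System}\label{sec:linear}

The solution of $z'=-\Aa z+\Ba u$, $z(0)=0$, has the final value
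\[
Gu=\int_0^\tau T(\tau-s)\Ba u(s)\,ds .
\]
We need one fact from trigonometry. By induction from the identity $\sin(n+1)\theta=2\cos\theta\sin n\theta-\sin(n-1)\theta$, the quotient $\sin n\theta/\sin\theta$ is a polynomial of degree $n-1$ in $\cos\theta$, the Chebyshev polynomial of the second kind. Thus for each $n\ge1$ there are real numbers $c_0,\dots,c_{n-1}$ with
\begin{equation}\label{eq:cheb}
\sum_{m=0}^{n-1}c_m\cos^m\theta=\frac{\sin n\theta}{n\sin\theta}\quad(0<\theta<\pi),
\qquad \sum_{m=0}^{n-1}c_m=1 .
\end{equation}
The second equality is the limit of the first as $\theta\to0$.

\begin{teo}\label{teo:linear}
Assume {\rm(H1)} and let $0<\delta<\tau$. The vectors $Gu$, where $u$ is a step function vanishing on $[0,\tau-\delta]$, are dense in $\Z$.
\end{teo}

\begin{proof}
The closure $V$ of this set of vectors is a linear subspace. It contains $T(t)\Ba v$ for all $v\in\U$ and $0\le t<\delta$, because the pulse $u=h^{-1}\mathbf 1_{(\tau-t-h,\,\tau-t)}\,v$ gives $Gu\to T(t)\Ba v$ as $h\to0^+$.

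It suffices to prove $E_j\subset V$ for every $j\ge1$. Suppose inductively that $E_i\subset V$ for all $i<j$, and let $\phi\in E_j$. By (H1), no nonzero vector of the finite-dimensional space $E_j$ is orthogonal to $P_j\Ba\,\U$, so $\phi=P_j\Ba v$ for some $v\in\U$. Subtract from $T(t)\Ba v$ its components in the spaces $E_i$, $i<j$, and multiply by $e^{\lambda_jt}$. This gives
\begin{equation}\label{eq:pulse}
\phi+\sum_{i>j}e^{-(\lambda_i-\lambda_j)t}P_i\Ba v\in V,\qquad 0\le t<\delta .
\end{equation}

For $n\ge1$ and $i>j$, define $\theta_i\in(0,\pi/2)$ by $\cos\theta_i=e^{-(\lambda_i-\lambda_j)\delta/n}$. Add the vectors \eqref{eq:pulse} at the times $t=m\delta/n$, $0\le m<n$, with weights $c_m$. By \eqref{eq:cheb},
\[
\phi+\sum_{i>j}\frac{\sin n\theta_i}{n\sin\theta_i}\,P_i\Ba v\in V .
\]
The vectors $P_i\Ba v$ are orthogonal and $\theta_i\ge\theta_{j+1}$. Hence
\[
\operatorname{dist}(\phi,V)^2\le\frac{\norm{\Ba v}^2}{n^2\sin^2\theta_{j+1}}
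=\frac{\norm{\Ba v}^2}{n^2\big(1-e^{-2(\lambda_{j+1}-\lambda_j)\delta/n}\big)}=O(1/n).
\]
Letting $n\to\infty$ gives $\phi\in V$.
\end{proof}

\section{Controllability of the Semilinear System}\label{sec:semilinear}

We compare the controlled solution with the uncontrolled solution of the same equation.

\begin{proof}[Proof of Theorem \ref{teo:main}]
Fix $\Phi$, $z_1$ and $\epsilon$. Write $z^u$ for the mild solution with control $u$, and $f^u$ for the corresponding function \eqref{eq:f}. The solution $z^0$ with zero control is bounded and $\rho$ is continuous, so
\[
C=|a|\,\tau\sup\norm{\Ma}+|b|\sup_{-r\le t\le\tau}\rho\big(\|z^0(t)\|\big)<\infty .
\]
Take any $\delta>0$ with $\delta<\min\{r,\tau-t_p\}$ and $4C\delta<\epsilon$. Theorem \ref{teo:linear} gives a step function $u$, vanishing on $[0,\tau-\delta]$, such that
\begin{equation}\label{eq:aim}
\|z^0(\tau)+Gu-z_1\|<\epsilon/2 .
\end{equation}

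By (H3), $z^u=z^0$ on $[-r,\tau-\delta]$, and so $f^u=f^0$ on $[0,\tau-\delta]$. Since $t_p<\tau-\delta$, the two solutions receive the same impulses. Since $\delta<r$, we have $z^u(s-r)=z^0(s-r)$ for all $s\in[0,\tau]$, so (H2) bounds both $\|f^u(s)\|$ and $\|f^0(s)\|$ by $C$. Subtracting the two formulas \eqref{eq:mild} at $t=\tau$, we get
\[
\|z^u(\tau)-z^0(\tau)-Gu\|
=\norm{\int_{\tau-\delta}^\tau T(\tau-s)\big(f^u(s)-f^0(s)\big)\,ds}
\le2C\delta<\frac\epsilon2 .
\]
Together with \eqref{eq:aim}, this gives $\norm{z^u(\tau)-z_1}<\epsilon$.
\end{proof}

\section{Final Remarks}

The proof in \cite{GL} rests on three results that it quotes from the literature:
\begin{enumerate}
\item the duality criterion for approximate controllability \cite[Lemma 2.1]{GL};
\item the uniqueness theorem for Dirichlet series vanishing on an interval \cite[Lemma 3.14]{CP}, which is where analytic continuation enters;
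\item the convergence of the controls built from the regularized inverse of the Gramian \cite[Theorem 2.2 and Lemma 2.2]{GL}; see \cite{BM}.
\end{enumerate}
The first two form the classical proof that suitable controls exist, and the third produces them. The proof of Theorem \ref{teo:linear} does both jobs at once, using Parseval's identity and \eqref{eq:cheb}. In Section \ref{sec:semilinear}, the comparison with $z^0$ cancels the initial state, the impulses and the forcing before $\tau-\delta$. This removes the need to restart the solution formula at $\tau-\delta$ and to introduce an auxiliary linear initial value problem.

Hypothesis (H1) is necessary in the linear case $a=b=0$, $\Ia_k=0$. If it fails, some nonzero $\phi\in E_j$ has $\Ba^*\phi=0$, and then $\langle z(\tau),\phi\rangle$ does not depend on $u$.

Finally, the construction makes no attempt to keep the controls small: the last weight in \eqref{eq:cheb} is already $c_{n-1}=2^{n-1}/n$. Like the theorem of \cite{GL}, Theorem \ref{teo:main} places no bound on their size.

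\end{document}
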